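# Universality and Undecidability in Polyhedral Problems of Bolza

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The subject of this paper is the following problem of Bolza: Minimize

$$\Phi_{l,L}(x)=l(x(0),x(T))+\int_0^T L(x(t),\dot x(t))\,dt \tag{1.1}$$

over the absolutely continuous arcs $x:[0,T]\to R^n$, where $l$ and $L$ are *polyhedral* convex functions. In other words, their epigraphs are defined by finitely many linear inequalities. The value $+\infty$ is allowed, so the problem includes constraints

$$(x(0),x(T))\in Q, \tag{1.2}$$

$$(x(t),\dot x(t))\in P\quad\text{for almost every } t, \tag{1.3}$$

with $P$ and $Q$ polyhedra. None of the data depends on $t$. The data are called *rational* if the defining inequalities have rational coefficients.

These are the most elementary of the convex problems for which Rockafellar [14] constructed a duality theory. They include the continuous linear programs of Bellman [2] and Tyndall [20] with constant coefficients. When time is discretized they become finite linear programs. Then the optimal value is a polyhedral function of the endpoints, every optimal solution has multipliers, and for rational data all of this can be computed.

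In continuous time, duality can fail even for polyhedral data [14, Example 8]. Two tasks put forward in [14] are to find out when the two infima are in duality, and when an optimal arc satisfies the Euler–Lagrange and transversality conditions. A broader aim there is to learn what can and cannot happen in the convex case. One might expect the polyhedral problems to form a small class in which such questions have finite answers. We shall prove that they do not.

Our main result is that, for each $d$, there is *one* pair of rational polytopes $P,Q$ with the following property. Let $S_T$ be the set of values taken by the first $d$ coordinates of $x(T)$ under (1.2) and (1.3). As $T$ varies in $[1,2]$, the set $S_T$ runs through *all* compact convex subsets of $[-1,1]^d$. The sets obtained for rational $T$ are exactly those that are cut out by a computable list of rational half-spaces (Theorem 1).

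It follows that one rational polyhedral problem has among its value functions every lower semicontinuous proper convex function on $R^d$ (Theorem 2). The same sets $S_T$ arise as plane sections of the reachable sets of one linear control system, with controls in a cube and linear equality constraints on the state (Theorem 3). A feasible, bounded continuous linear program with constant rational data can have an optimal value that no algorithm approximates to arbitrary accuracy.

On the other hand, the construction sets limits to any theory of optimality conditions. For certain fixed rational $l$ and $L$, finite everywhere, no algorithm decides for which rational $T$ the zero arc is optimal (Theorem 4). For another fixed rational polyhedral pair, no algorithm decides whether an arc known to be optimal is extremal, or whether the infima are in duality. Neither the positive nor the negative instances can even be listed (Theorem 5).

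Earlier structural results for continuous linear programs concern special forms of the constraints. For these, Pullan [13], Weiss [21], and Shindin and Weiss [16] obtained solutions with finitely many pieces or methods of simplex type. That convex problems with constant data can switch infinitely often was discovered by Fuller [8]; see also Marchal [11]. Zelikin, Lokutsievskiy and Hildebrand [22] found chaotic switching in a convex linear-quadratic problem.

The closest work on decidability is that of Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell [7]. They prove that reachability for linear systems in discrete time is undecidable for *nonconvex* control sets, and relate the convex case to open problems on linear recurrences. Dantam and Pouly [5] study continuous time. We know of no earlier undecidability theorem for convex polyhedral constraints on a fixed finite interval. Theorem 1 may be contrasted with Scheiderer's theorem [15] that some convex semialgebraic sets have no semidefinite representation. In form it resembles the recursion-theoretic description of entropies by Hochman and Meyerovitch [9].

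The difficulty is that a computation must branch, while a convex set contains all mixtures of its elements. We get around it by duality. A primal and a dual arc are both optimal when the sum of their values is nonpositive [14, Theorem 5], and for polyhedral data this is a linear condition. We use it once to force a computation and once to force an infinite sequence of switchings, which serves as a clock.

Several ingredients are borrowed. The simulation of machines by piecewise linear maps is that of [10] and [17]. Evaluating a circuit by a linear program is familiar from the P-completeness of linear programming [6]. Boldrin and Montrucchio [3] showed that heavy discounting makes prescribed dynamics optimal. Writing an evolution as one inequality is the principle of Brezis and Ekeland [4]. Infinitely many steps of a computation are fitted into finite time by nonconvex systems in [1], and our clock is the Fuller–Marchal extremal.

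The dimension of our systems is large, and we have not tried to reduce it. Their constraints are not strictly feasible, although Theorem 4 shows that undecidability persists for problems with no constraints at all. We do not settle the reachability problem for linear systems in which only the control is constrained.

The remaining sections are:

2. Basic definitions
3. Piecewise linear recursions
4. Infinite chains of linear inequalities
5. A chattering extremal
6. A universal problem of Bolza
7. Some consequences in optimal control
8. Undecidability of optimality and duality.

## 2. Basic Definitions

We write $|\cdot|$ for the maximum norm, $A^*$ for the transpose of $A$, and $\mathbf 1$ for a vector of ones. Inequalities between vectors, or between a vector and a number, are meant in each coordinate. So is the positive part $\xi_+=\max\{\xi,0\}$. A *polytope* is a bounded polyhedron.

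A *$T$-solution* of $(P,Q)$ is an absolutely continuous arc on $[0,T]$ satisfying (1.2) and (1.3). Let $\pi:R^n\to R^d$ be the projection on the first $d$ coordinates, and put

$$S_T=\{\pi x(T)\mid x \text{ is a $T$-solution of }(P,Q)\}. \tag{2.1}$$

This set is convex. If $P$ and $Q$ are polytopes it is also compact, by the Arzelà–Ascoli theorem and the weak closedness of (1.3).

A closed convex set will be called *effectively closed* if it is the intersection of a finite or infinite list of rational inequalities $\langle c,y\rangle\le\alpha$ that is printed by an algorithm. The empty set is included.

We recall what is needed from [14]. The problem dual to (1.1) is that of minimizing $\Phi_{m,M}$, where

$$m(d_0,d_T)=l^*(d_0,-d_T),\qquad M(p,s)=L^*(s,p),$$

and $l^*,L^*$ are the conjugate functions. One always has $\Phi_{l,L}(x)+\Phi_{m,M}(p)\ge0$ [14, Proposition 2]. The infima are *in duality* if

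$$\inf\Phi_{l,L}=-\inf\Phi_{m,M}. \tag{2.2}$$

This holds whenever $l$ and $L$ have bounded effective domains and $\Phi_{m,M}$ is finite at some arc [14, Example 6 and the Corollary to Theorem 4]. An arc $x$ is *extremal* if there is an absolutely continuous $p$ with

$$(\dot p,p)\in\partial L(x,\dot x)\ \text{ a.e.},\qquad (p(0),-p(T))\in\partial l(x(0),x(T)). \tag{2.3}$$

To nonempty polyhedra $P,Q$ we attach the polyhedral functions

$$\begin{aligned}L_P(x,v)&=\sup\{\langle x,s\rangle+\langle v,p\rangle\mid (p,s)\in P\},\\ l_Q(c_0,c_T)&=\sup\{\langle c_0,d_0\rangle-\langle c_T,d_T\rangle\mid(d_0,d_T)\in Q\}.\end{aligned} \tag{2.4}$$

Their duals are the indicator functions of $P$ and $Q$. For $y\in R^d$ set

$$\Psi_{T,y}(x)=l_Q(x(0),x(T)-\pi^*y)+\int_0^TL_P(x,\dot x)\,dt,\qquad \Psi_T=\Psi_{T,0}.$$

**Proposition 1.** *If $P$ and $Q$ are nonempty polytopes, then*

$$\inf\Psi_{T,y}=\sup\{\langle y,y'\rangle\mid y'\in S_T\}, \tag{2.5}$$

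*where the supremum over the empty set is $-\infty$. If in addition $P$, $Q$ and $T$ are rational, then $S_T$ is effectively closed.*

*Proof.* The functional $\Psi_{T,y}$ is finite everywhere. It is the dual of the problem of minimizing $-\langle y,\pi p(T)\rangle$ over the $T$-solutions $p$. Thus (2.5) is a case of (2.2).

Now let the data and $y$ be rational. Each of $l_Q$ and $L_P$ is the maximum of finitely many rational linear forms. Hence $\Psi_{T,y}$ is continuous in the norm $|x(0)|+\int|\dot x|\,dt$. The polygonal arcs with rational vertices are dense in this norm, and on them $\Psi_{T,y}$ takes rational values that can be calculated exactly. List the inequalities $\langle y,\cdot\rangle\le\Psi_{T,y}(x)$ for all rational $y$ and all such $x$. By (2.5) and compactness, their intersection is $S_T$. ∎

## 3. Piecewise Linear Recursions

We use machines with finitely many states, finitely many counters holding natural numbers, and an input $\omega=(\omega_1,\omega_2,\dots)$ of binary digits. Each state carries one instruction, of one of three kinds:

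(i) add one to a counter, and pass to a specified state;

(ii) test whether a counter is zero, subtract one from it if it is not, and pass to one of two states according to the result;

(iii) remove the first digit of the input, and pass to one of two states according to its value.

A state may also carry one of the letters $1,2,3$, which is printed whenever the machine is in that state. A machine never stops, but it may cease to print.

Counter machines simulate Turing machines [12, Chapter 14], and the digits read so far can be kept in a counter. We may therefore fix one machine which, on an input consisting of $e$ ones, a zero, and a sequence $\omega'$, prints what the $e$-th Turing program prints with oracle $\omega'$. Let $W(\omega)$ be the finite or infinite word it prints on input $\omega$, and let

$$\theta(\omega)=\sum_{i\ge1}2\omega_i3^{-i}\in[0,1]. \tag{3.1}$$

Every word in the three letters is $W(\omega)$ for some $\omega$. If the word is printed by an algorithm, we may take $\omega'=0$. Then $\theta(\omega)$ is rational and can be computed from the algorithm.

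The next lemma is a version of the simulations in [10, 17].

**Lemma 1.** *There exist a rational $N\times N$ matrix $A$, rational vectors $a,b$, rational linear forms $\chi_1,\chi_2,\chi_3$ on $R^N$, and an integer $\rho$, with the following properties. For every input $\omega$, the sequence*

$$\xi_0=a+\theta(\omega)b,\qquad \xi_{k+1}=(A\xi_k)_+ \tag{3.2}$$

*satisfies $0\le\xi_k\le\rho$. Each triple $(\chi_1(\xi_k),\chi_2(\xi_k),\chi_3(\xi_k))$ is zero or a coordinate unit vector, and it is zero unless $4$ divides $k$. The indices of the successive unit vectors spell $W(\omega)$.*

*Proof.* Encode a configuration of the machine by a vector with coordinates in $[0,1]$. It contains the constant $1$, an indicator for each state, the number $c=2^{-j}$ for each counter with content $j$, and the number $\theta$ given by (3.1) for the unread input. The initial vector is a rational affine function of $\theta(\omega)$.

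The indicator that a counter is zero is $(2c-1)_+$. Instructions (i) and (ii) replace $c$ by $c/2$ and by $2c-(2c-1)_+$, respectively. The first unread digit is

$$\omega_1=(3\theta-1)_+-(3\theta-2)_+,$$

and (iii) replaces $\theta$ by $3\theta-2\omega_1$. The product of an indicator $i$ with a number $\alpha\in[0,1]$ is $(i+\alpha-1)_+$. Each coordinate of the next configuration is the sum, over the states, of the indicator of the state times the value prescribed by its instruction. It is therefore built from the present coordinates by rational linear combinations and positive parts.

Such expressions can be evaluated in stages of the form $\xi\mapsto(A_i\xi)_+$, $i=0,\dots,j-1$. Indeed, a quantity $\alpha$ can be carried through a stage as the pair $(\alpha_+,(-\alpha)_+)$, and the final values are nonnegative. By adding identity stages we make $j$ a multiple of $4$.

Let $\xi$ consist of $j$ blocks, indexed modulo $j$, and let $A$ send block $i$ to block $i+1$ by $A_i$. Start with the initial configuration in block $0$ and zeros elsewhere. At step $k$ only block $k$ modulo $j$ can be nonzero, and block $0$ displays the successive configurations. The sequence is bounded independently of $\omega$, since the configurations lie in the unit cube. Let $\chi_i$ be the sum of those state indicators in block $0$ that carry the letter $i$. ∎

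The letters will act as instructions on a vector $\eta=(e_0,\dots,e_d,r)\in[-1,1]^{d+2}$. Put

$$\begin{aligned}B_1\eta&=(e_1,\dots,e_d,-e_0,\ r),\\ B_2\eta&=\tfrac12(e_0,\dots,e_d,\ r+e_0),\end{aligned}\qquad B_0=B_3=I. \tag{3.3}$$

These maps carry the cube into itself. Given $y\in[-1,1]^d$, start from $\eta=(1,y,0)$ and apply $B_i$ for each successive letter $i$ of $W(\omega)$. Let $K(\omega)$ be the set of $y$ for which $r\le0$ at every occurrence of the letter $3$.

**Lemma 2.** *Every compact convex set $K\subset[-1,1]^d$ is $K(\omega)$ for some $\omega$. If $K$ is effectively closed, one can take $\theta(\omega)$ rational and compute it from an algorithm that lists inequalities for $K$.*

*Proof.* Write $\hat y=(1,y)$. After any finite word, $\eta$ is a positive multiple of $(\Pi\hat y,\langle c,\hat y\rangle)$. Here $\Pi$ is a power of the signed shift in $B_1$, and $c$ is an integer vector. The multiple, $\Pi$ and $c$ depend only on the word.

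Repeating the letter $1$ brings any coordinate of $\hat y$, with either sign, to the first place. The letter $2$ then adds the corresponding signed unit vector to $c$. Thus $c$ can be changed to any other integer vector by a word in the letters $1,2$ that is easily written down.

The set $K$ is the solution set of a list of inequalities $\langle c^i,\hat y\rangle\le0$ with $c^i$ integral. Form the word that changes $c$ to $c^1,c^2,\dots$ in turn and has the letter $3$ after each change. If the list is printed by an algorithm, so is this word. ∎

## 4. Infinite Chains of Linear Inequalities

The recursion (3.2) is not convex. We now replace it by linear inequalities, namely the primal constraints, the dual constraints, and the equality of values for the problem of minimizing $\sum_k\beta^k\langle\mathbf 1,\xi_{k+1}\rangle$ subject to $\xi_{k+1}\ge0$ and $\xi_{k+1}\ge A\xi_k$.

Fix a rational $\beta\in(0,1)$ such that $\beta|A^*\lambda|\le|\lambda|/4$ for all $\lambda$. Put $\chi_0=1-\chi_1-\chi_2-\chi_3$. Consider vectors $z=(\xi,\lambda,g,\eta)\in R^N\times R^N\times R\times R^{d+2}$ in the box

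$$0\le\xi\le\rho,\qquad 0\le\lambda\le2,\qquad 0\le g\le \frac{N\rho}{1-\beta},\qquad|\eta|\le1. \tag{4.1}$$

Let $Z$ be the set of pairs $(z,z')$ of such vectors satisfying

$$\xi'\ge A\xi,\qquad\lambda\le\mathbf 1+\beta A^*\lambda',\qquad g=\langle\mathbf 1,\xi'\rangle+\beta g', \tag{4.2}$$

$$|\eta'-B_i\eta|\le2(1-\chi_i(\xi))\quad(i=0,1,2,3),\qquad r\le1-\chi_3(\xi), \tag{4.3}$$

where $r$ is the last coordinate of $\eta$. Then $Z$ is a rational polytope. A *chain* is an infinite sequence $z_0,z_1,\dots$ with $(z_k,z_{k+1})\in Z$ for all $k$.

**Proposition 2.** *Let $\theta=\theta(\omega)$ and $y\in R^d$. There is a chain satisfying*

$$\xi_0=a+\theta b,\qquad g_0\le\langle\lambda_0,Aa\rangle+\theta\langle\lambda_0,Ab\rangle,\qquad\eta_0=(1,y,0) \tag{4.4}$$

*if and only if $y\in K(\omega)$. In every such chain the vectors $\xi_k$ are those of* (3.2).

*Proof.* Suppose that (4.1) and (4.2) hold along a sequence, and put

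$$\mu_k=\mathbf 1+\beta A^*\lambda_{k+1}-\lambda_k\ge0.$$

By the choice of $\beta$, we have $\lambda_k+\mu_k\ge\frac12$. Since $g_k$ is bounded, $g_0=\sum_k\beta^k\langle\mathbf 1,\xi_{k+1}\rangle$. The terms containing $A$ telescope in the following sum, so that

$$\sum_{k\ge0}\beta^k\big[\langle\lambda_k,\xi_{k+1}-A\xi_k\rangle+\langle\mu_k,\xi_{k+1}\rangle\big]=g_0-\langle\lambda_0,A\xi_0\rangle. \tag{4.5}$$

All the products on the left are nonnegative. Under (4.4) the right side is nonpositive, so they all vanish. In each coordinate one of $\lambda_k,\mu_k$ is positive, and hence that coordinate of $\xi_{k+1}$ equals the coordinate of $A\xi_k$ or is zero. As $\xi_{k+1}\ge(A\xi_k)_+$, we obtain (3.2).

Conversely, let $\xi_k$ be given by (3.2). Let $J_k$ be the diagonal matrix with entry $1$ where $A\xi_k$ is positive and $0$ elsewhere. The map

$$(\lambda_k)_{k\ge0}\mapsto\big(J_k(\mathbf 1+\beta A^*\lambda_{k+1})\big)_{k\ge0}$$

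is a contraction, in the supremum norm, of the set of sequences with $0\le\lambda_k\le2$. Take its fixed point, and put $g_k=\sum_{j\ge0}\beta^j\langle\mathbf 1,\xi_{k+j+1}\rangle$. Then (4.2) and the bounds on $\xi,\lambda,g$ hold. Every product on the left of (4.5) vanishes, so the inequality in (4.4) holds too.

It remains to consider (4.3) along the sequence (3.2). For each $k$, exactly one of the four numbers $\chi_i(\xi_k)$ is $1$, and the others are $0$. For that index, (4.3) says that $\eta_{k+1}=B_i\eta_k$. For the other indices it says nothing, since all the vectors involved lie in the cube. The last inequality says that $r_k\le0$ when the letter is $3$, and is vacuous otherwise. So (4.3) and $|\eta_k|\le1$ can be satisfied from $\eta_0=(1,y,0)$ exactly when $y\in K(\omega)$. ∎

## 5. A Chattering Extremal

To carry out all the steps of a chain in finite time, we need linear constraints that force infinitely many switchings. They come from the problem of minimizing $\int|w|\,dt$ subject to $|\ddot w|\le1$. Its Hamiltonian equations are

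$$\ddot w=\operatorname{sgn}\sigma,\qquad\ddot\sigma=-\operatorname{sgn}w. \tag{5.1}$$

Chattering solutions of this kind are classical [8, 11]. We construct the one that we need.

Let $\tau>1$ and $q=\tau^2$. Define $V$ on $[0,\infty)$ by $V(0)=V'(0)=0$ and $V''=(-1)^k$ on $(q^k,q^{k+1})$, for all integers $k$. Then $V(qs)=-q^2V(s)$. Comparing the values and the derivatives at $1$ and $q$ gives

$$V'(1)=-\frac{q-1}{q+1},\qquad V(1)=-\frac{(q-1)^3}{2(q+1)(q^2+1)}.$$

Consequently

$$\frac{2V(\tau)}{(\tau-1)^2}=1-\frac{2(\tau+1)}{q+1}-\frac{(\tau+1)^2(q-1)}{(q+1)(q^2+1)}.$$

This is negative for $\tau=2$ and positive for $\tau=3$. Fix $\tau\in(2,3)$ with $V(\tau)=0$.

The function $V$ is convex on $[1,q]$, and $V(1)<0<V(q)$. So $\tau$ is its only zero there, and $\operatorname{sgn}V=(-1)^k$ on $(\tau q^k,\tau q^{k+1})$. It follows that $V$ and $U(s)=-qV(s/\tau)$ satisfy

$$V''=\operatorname{sgn}U,\qquad U''=-\operatorname{sgn}V\qquad\text{a.e.}$$

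At the point $s_*=2q/(q+1)\in(1,2)$ we have $V'(s_*)=0$ and $V(s_*)<0$. Choose $\kappa\in(0,\frac12)$ so that $\varepsilon=-\kappa^2V(s_*)$ is rational, and put $t_\infty=\kappa s_*<1$. Define

$$\bar w(t)=\kappa^2V(s_*-t/\kappa),\qquad\bar\sigma(t)=\kappa^2U(s_*-t/\kappa)\qquad(0\le t\le t_\infty),$$

and extend both functions by zero. They have Lipschitz derivatives and satisfy (5.1) almost everywhere, with $\operatorname{sgn}0=0$.

Write $\bar u=\operatorname{sgn}\bar\sigma$ and $\bar\nu=\operatorname{sgn}\bar w$, and let

$$t_0=0,\qquad t_j=t_\infty-\kappa\tau^{1-j}\quad(j\ge1),\qquad I_j=(t_j,t_{j+1}). \tag{5.2}$$

On $I_j$ the pair $(\bar u,\bar\nu)$ equals $(1,-1)$, $(-1,-1)$, $(-1,1)$ or $(1,1)$, according as $j\equiv0,1,2$ or $3$ modulo $4$. After $t_\infty$ it is $(0,0)$.

Now consider the following constraints on the five states $w,\dot w,\sigma,\dot\sigma,c$, where $u=\ddot w$ and $\nu=-\ddot\sigma$:

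$$|u|\le1,\qquad|\nu|\le1,\qquad\dot c\ge|w|+|\sigma|, \tag{5.3}$$

$$w(0)=-\varepsilon,\qquad\dot w(0)=w(T)=\dot w(T)=c(0)=0,\qquad c(T)\le-\varepsilon\dot\sigma(0). \tag{5.4}$$

They are rational and of the form (1.2), (1.3).

**Proposition 3.** *For every $T\ge1$, the constraints* (5.3) *and* (5.4) *are satisfied by $\bar w$, $\bar\sigma$ and $\bar c(t)=\int_0^t(|\bar w|+|\bar\sigma|)$. Every solution has $u=\bar u$ and $\nu=\bar\nu$ almost everywhere.*

*Proof.* If $w$ has the boundary values in (5.4), integration by parts gives, for any $\sigma$ with Lipschitz derivative,

$$\int_0^T(\sigma\ddot w-\ddot\sigma w)\,dt=-\varepsilon\dot\sigma(0). \tag{5.5}$$

For the pair $(\bar w,\bar\sigma)$ this says that $\bar c(T)=-\varepsilon\dot{\bar\sigma}(0)$, which proves the first assertion.

Let $(w,\sigma,c)$ be any solution. Applying (5.5) to $(\bar w,\sigma)$ and to $(w,\bar\sigma)$, we get

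$$\int_0^T(\bar u\sigma+\nu\bar w)\,dt\ge\int_0^T(|w|+|\sigma|)\,dt,\qquad\int_0^T(u\bar\sigma+\bar\nu w)\,dt=\int_0^T(|\bar w|+|\bar\sigma|)\,dt.$$

Adding these,

$$\int_0^T\big[(|w|-\bar\nu w)+(|\sigma|-\bar u\sigma)+(|\bar w|-\nu\bar w)+(|\bar\sigma|-u\bar\sigma)\big]\,dt\le0.$$

The four terms are nonnegative, so each vanishes almost everywhere. Before $t_\infty$ the functions $\bar w$ and $\bar\sigma$ have only countably many zeros, and the last two terms give $\nu=\bar\nu$ and $u=\bar u$. After $t_\infty$ the first two terms give $w=\sigma=0$, and hence $u=\nu=0$. ∎

Define the affine functions

$$\delta_0=2-u+\nu,\qquad\delta_1=2+u+\nu,\qquad\delta_2=2+u-\nu,\qquad\delta_3=2-u-\nu. \tag{5.6}$$

Along any solution, up to a null set, $\delta_i=0$ on the intervals $I_j$ with $j\equiv i$ modulo $4$, and $\delta_i\ge2$ elsewhere. An inequality whose right side is a large multiple of $\delta_i$ is therefore in force only on those intervals.

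## 6. A Universal Problem of Bolza

**Theorem 1.** *There is a constant $n_0$ with the following property. For every $d\ge1$ there are rational polytopes $P,Q\subset R^n\times R^n$, with $n=3d+n_0$, such that:*

(a) *every compact convex set $K\subset[-1,1]^d$, the empty set included, equals $S_T$ for some $T\in[1,2]$;*

(b) *such a set $K$ equals $S_T$ for some rational $T\in[1,2]$ if and only if it is effectively closed. In that case $T$ can be computed from an algorithm that lists inequalities for $K$.*

*Proof.* The necessity in (b) is Proposition 1. By Lemma 2, it suffices to construct $P$ and $Q$ so that

$$S_T=K(\omega)\qquad\text{for } T=1+\theta(\omega). \tag{6.1}$$

*The constraints.* The set

$$\hat Z=\{\big(s(1,z),\ \tfrac s9(1,z')\big)\mid s\ge0,\ (z,z')\in Z\}$$

is the cone generated by a rational polytope. It can therefore be written as $\{(X,Y)\mid\Gamma(X,Y)\le0\}$, with $\Gamma$ a rational linear map.

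The state consists of $y\in R^d$, the five variables of Section 5, two vectors $X,Y\in R^{2N+d+4}$, and three scalars $\vartheta,\gamma,\gamma'$. Thus $n=3d+4N+16$. With an integer $R$ to be chosen below, the constraints defining $P$ are (5.3) and

$$|\dot X|\le R\delta_i\quad(i=0,2,3),\qquad|\dot Y|\le R\delta_i\quad(i=0,1,2), \tag{6.2}$$

$$\Gamma(X,Y)\le R\delta_0,\qquad\Gamma(Y,X)\le R\delta_2, \tag{6.3}$$

$$\dot y=0,\qquad\dot\vartheta=1,\qquad\dot\gamma=0,\qquad\dot\gamma'=\gamma. \tag{6.4}$$

The constraints defining $Q$ are (5.4), the conditions $\vartheta(0)=-1$ and $\gamma'(0)=0$, and the requirement that $X(0)=(1,\xi_0,\lambda_0,g_0,\eta_0)$ satisfy

$$\begin{aligned}&\xi_0=a+\vartheta(T)b,\qquad\eta_0=(1,y(0),0),\\&\gamma(0)=\langle\lambda_0,Ab\rangle,\qquad g_0\le\langle\lambda_0,Aa\rangle+\gamma'(T)-\gamma(0).\end{aligned} \tag{6.5}$$

In both $P$ and $Q$ we also bound every coordinate by $R$ in absolute value. All these constraints are linear and rational, and their coefficients do not involve $T$.

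Let $T=1+\theta$, where $\theta=\theta(\omega)$. By (6.4), we have $\vartheta(T)=\theta$ and $\gamma'(T)-\gamma(0)=\theta\gamma(0)$. Hence (6.5) amounts to (4.4).

*From solutions to chains.* Take a $T$-solution. By Proposition 3 and (6.2), $X$ can change only on the intervals $I_j$ with $j\equiv1$ modulo $4$, before time $t_\infty$. Likewise $Y$ can change only on those with $j\equiv3$. Let $\zeta_k$ be the value on $I_{2k}$ of $X$ if $k$ is even, and of $Y$ if $k$ is odd.

The other of the two vectors is constant on $I_{2k}\cup I_{2k+1}\cup I_{2k+2}$, so on $I_{2k}$ it equals $\zeta_{k+1}$. Now (6.3) gives $(\zeta_k,\zeta_{k+1})\in\hat Z$ for every $k$. Since $\zeta_0=X(0)$ has first coordinate $1$, it follows that

$$\zeta_k=9^{-k}(1,z_k) \tag{6.6}$$

for a chain $(z_k)$ satisfying (4.4). By Proposition 2, $y\in K(\omega)$.

*From chains to solutions.* Let $y\in K(\omega)$. Take a chain satisfying (4.4), and define $\zeta_k$ by (6.6). Use the solution of (5.3) and (5.4) given in Proposition 3. On $I_{2k}$ let $(X,Y)$ be $(\zeta_k,\zeta_{k+1})$ for even $k$, and $(\zeta_{k+1},\zeta_k)$ for odd $k$.

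Fix a $C^\infty$ function $\varphi:[0,1]\to[0,1]$ that is $0$ near $0$ and $1$ near $1$. On $I_{2k+1}$ let the vector that held $\zeta_k$ be $(1-\varphi)\zeta_k+\varphi\zeta_{k+2}$, with $\varphi$ rescaled to that interval, and keep the other vector constant. From $t_\infty$ on, put $X=Y=0$.

The distance covered on $I_{2k+1}$ is at most a constant times $9^{-k}$. The length of that interval is $\kappa(\tau-1)\tau^{-2k-1}$, and $\tau^2<9$. Hence $X$ and $Y$ are Lipschitz. The remaining states are determined by (6.4) and the initial conditions.

Because $Z$ is bounded, all states and their derivatives have bounds that are independent of $\omega$, of $y$ and of the chain. Each inequality in (6.2) and (6.3) holds by construction where its $\delta_i$ vanishes. Elsewhere $\delta_i\ge2$, so it holds once $R$ is large enough. One choice of $R$ thus makes all these arcs $T$-solutions, and (6.1) is proved. ∎

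Rescaling the first $d$ coordinates removes the restriction to the cube.

**Corollary 1.** *A subset of $R^d$ has the form* (2.1) *for some polytopes $P,Q$ and some $T$ if and only if it is compact and convex. The polytopes and $T$ can all be taken rational if and only if the set is also effectively closed.*

By (2.5), the optimal values $\inf\Psi_{T,y}$ of the *unconstrained* dual problems, regarded as functions of $y$, include every norm on $R^d$ up to a constant factor. With constraints we obtain every closed proper convex function.

**Theorem 2.** *For every $d$ there are rational polyhedral convex functions $l$ and $L$ with the following property. If $f:R^d\to R\cup\{+\infty\}$ is convex, lower semicontinuous and not identically $+\infty$, then for some $T\in[1,2]$*

$$f(y)=\inf\{\Phi_{l,L}(x)\mid\pi x(T)=y\}\qquad\text{for all }y\in R^d,$$

*and the infimum is attained whenever it is finite.*

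*Proof.* Take $P,Q$ from Theorem 1 with $d+2$ in place of $d$. Add a constant state $s\ge0$, and replace (1.2) and (1.3) by

$$(x(0),x(T))\in sQ,\qquad(x,\dot x)\in sP.$$

These are again rational polyhedral constraints. Their solutions are the nonnegative multiples of the former ones, together with the zero arc. Let $L$ be the indicator function of the new path constraint. Let $l$ be the $(d+1)$-st coordinate of $x(T)$, subject to the new endpoint constraint and to the condition that the $(d+2)$-nd coordinate of $x(T)$ be $1$.

Given $f$, let $C$ be the closure of the cone $\{s(y,\alpha,1)\mid s\ge0,\ \alpha\ge f(y)\}$. The epigraph of $f$ is closed, so $(y,\alpha,1)\in C$ exactly when $\alpha\ge f(y)$. Choose $T$ with $S_T=C\cap[-1,1]^{d+2}$. Under the new constraints, before the last coordinate is fixed, the first $d+2$ coordinates of $x(T)$ range over $\bigcup_{s\ge0}sS_T=C$. The assertion follows. ∎

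Thus value functions of polyhedral problems have no regularity beyond convexity and lower semicontinuity. They can, for instance, fail to be differentiable on a dense subset of $R^d$.

**Corollary 2.** *Take $d=1$ in Theorem 1. The numbers $\min S_T$, for rational $T\in[1,2]$ with $S_T\ne\emptyset$, are exactly the numbers in $[-1,1]$ that are suprema of computable sequences of rationals. Some of them are not computable.*

*Proof.* The construction gives $S_T\subset[-1,1]$. If $S_T$ is nonempty and effectively closed, $\min S_T$ is the supremum of the lower bounds in its list. If $\alpha\in[-1,1]$ is the supremum of a computable sequence of rationals, then $[\alpha,1]$ is effectively closed, and Theorem 1(b) applies. By Specker's theorem [19], some such $\alpha$ cannot be approximated to arbitrary prescribed accuracy by any algorithm. ∎

## 7. Some Consequences in Optimal Control

The endpoint constraint in Theorem 1 couples $x(0)$ with $x(T)$, and the path constraint couples states with velocities. Neither feature is essential.

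**Theorem 3.** *For every $d$ there are rational matrices $F,G,H$ and rational vectors $f,c$ with the following property. Let $T\in[1,2]$, and let $S_T$ be as in Theorem 1. Then $y\in S_T$ if and only if some measurable control steers the system*

$$\dot x=Fx+Gu+f,\qquad0\le u\le1, \tag{7.1}$$

*from $0$ to $(y,c)$ in time $T+2$ while keeping $Hx(t)=0$.*

*Proof.* Write the constraints of $P$ as $\Lambda(x,v)\le\ell$, and those of $Q$ as $E_0c_0+E_1c_T\le e$. We first build a polyhedral system on $[0,T+2]$ with states $y,x,r,\phi_0,\phi_1,\psi_0,\psi_1$, where $r$ has the dimension of $e$. All of them start at zero. At time $T+2$ we prescribe

$$x=0,\qquad r=0,\qquad\phi_0=\phi_1=1,\qquad\psi_0=\psi_1=\tfrac12. \tag{7.2}$$

Impose

$$0\le\dot\phi_0\le1,\quad0\le\dot\phi_1\le1,\quad\phi_0\le1,\quad\dot\psi_0=1-\phi_0,\quad\dot\psi_1=\phi_1.$$

Then $\phi_0\le\min\{t,1\}$ and $\phi_1\ge(t-T-1)_+$, and the final values of $\psi_0,\psi_1$ force equality in both. So $\dot\phi_0$ is the indicator of $[0,1]$, and $\dot\phi_1$ is that of $[T+1,T+2]$. With $R$ a large integer, impose further

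$$\begin{aligned}&\Lambda(x,\dot x)\le\ell+R(\dot\phi_0+\dot\phi_1),\qquad|\dot r-E_1\dot x|\le R(\dot\phi_0+\dot\phi_1),\\&|\dot y-\pi\dot x|\le R\dot\phi_1,\qquad|\dot y|\le R(1-\dot\phi_1),\qquad|\dot r|\le R(1-\dot\phi_1),\\&(E_0+E_1)x-\phi_0e-r\le R(1-\dot\phi_0).\end{aligned} \tag{7.3}$$

For any solution, $(x,\dot x)\in P$ on $[1,T+1]$, and $y(T+2)=\pi x(T+1)$. Moreover,

$$0=r(T+1)=r(1)+E_1\big(x(T+1)-x(1)\big)\ge E_0x(1)+E_1x(T+1)-e.$$

Hence $y(T+2)\in S_T$.

Conversely, translate a $T$-solution to $[1,T+1]$, and put $r=E_1(x-x(T+1))$ there. Extend $x$ and $r$ linearly to the value zero at times $0$ and $T+2$. Let $y=\pi x$ up to time $T+1$, and keep $y$ constant afterwards. On $[0,1]$ the left side of the last line of (7.3) is $t\,[E_0x(1)+E_1x(T+1)-e]\le0$. The other constraints hold for a large $R$ independent of the solution, since $P$ is bounded.

Let $\tilde x$ be the full state, and write all its path constraints as $\tilde\Lambda(\tilde x,\dot{\tilde x})\le\tilde\ell$. For the arcs just constructed, the velocities and the slacks in these inequalities are bounded by a common integer $R'$. Introduce controls $u',u''$ with coordinates in $[0,1]$, and a further state $s$, by

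$$\dot{\tilde x}=R'(2u'-\mathbf 1),\qquad\dot s=\tilde\Lambda\big(\tilde x,R'(2u'-\mathbf 1)\big)-\tilde\ell+R'u''.$$

The condition $s\equiv0$ implies the path constraints, and it can be met along each of the constructed arcs. Take $H$ to be the projection on $s$, and let $c$ consist of the values (7.2) and $s=0$. ∎

The programs of Bellman and Tyndall with constant data have the form: Maximize $\int_0^T\langle a,z(t)\rangle\,dt$ subject to

$$z(t)\ge0,\qquad Bz(t)\le b+C\int_0^tz(s)\,ds. \tag{7.4}$$

**Corollary.** *There is a program* (7.4), *with rational $a,b,B,C,T$, whose feasible set is nonempty and bounded in $L^\infty$ and whose optimal value is not a computable real number.*

*Proof.* Take $T$ from Corollary 2 of Section 6 with $\min S_T$ not computable. Use the system for $\tilde x$ in the preceding proof, on $[0,T+2]$. Write $\dot{\tilde x}=z^+-z^-$ with $0\le z^\pm\le R'$. Add a variable $z^0$ constrained to equal $1$, whose integral is $t$.

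Each terminal condition $\tilde x_i(T+2)=c_i$ in (7.2) is then equivalent to the path constraint $|\tilde x_i(t)-c_i|\le R'(T+2-t)$. All the constraints now have the form (7.4). The objective $-y(T+2)$ is the integral of a linear form in $z$, and its maximum is $-\min S_T$. ∎

## 8. Undecidability of Optimality and Duality

In this section $P$ and $Q$ are the fixed polytopes of Theorem 1 for $d=1$, and $\|\cdot\|$ is the Euclidean norm. The functions $l_Q$ and $L_P$ are then finite, positively homogeneous and piecewise linear, with rational coefficients.

**Theorem 4.** *For $T\in[1,2]$ the following statements are equivalent:*

(a) *$(P,Q)$ has a $T$-solution;*

(b) *the zero arc minimizes $\Psi_T(x)=l_Q(x(0),x(T))+\int_0^TL_P(x,\dot x)\,dt$;*

(c) *the zero arc minimizes $\Psi_T(x)+\frac12\int_0^T(\|x\|^2+\|\dot x\|^2)\,dt$;*

(d) *for the system* (7.1) *started at $0$, the minimum of*

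$$\|x(T+2)-(0,c)\|^2+\int_0^{T+2}\|Hx(t)\|^2\,dt$$

*over the controls $0\le u\le1$, with no state constraint, is zero.*

*Here* (d) *is to be read with the target $(0,c)$ replaced by the set $R\times\{c\}$, that is, with the first coordinate of $x(T+2)$ omitted from the terminal cost. No algorithm decides, given a rational $T\in[1,2]$, whether these statements hold.*

*Proof.* Formula (2.5) with $y=0$ shows that $\inf\Psi_T$ is $0$ if (a) holds, and $-\infty$ otherwise. So (a) is equivalent to (b), and (b) clearly implies (c). If (b) fails, then $\Psi_T(x)<0$ for some polygonal arc $x$. A small positive multiple of this arc violates (c). The minimum in (d) is attained, by weak compactness of the set of controls, so (d) is equivalent to (a) by Theorem 3.

Given a Turing machine, consider the algorithm that lists $y\le1$ and $-y\le1$, runs the machine, and lists $0\le-1$ if it halts. Theorem 1(b) computes from this algorithm a rational $T$ such that $S_T$ is empty exactly when the machine halts. A decision procedure for (a) would therefore solve the halting problem. ∎

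The problem in (c) has no constraints and a strongly convex Lagrangian. The one in (d) is a linear-quadratic problem with bounded controls.

We turn finally to the two questions from [14] mentioned in the introduction. Let $\mathcal W_e$ be the $e$-th recursively enumerable set. Neither the set of $e$ for which $\mathcal W_e$ is finite nor its complement is recursively enumerable [18, Chapter IV].

**Theorem 5.** *There are rational polyhedral convex functions $l,L$, and a computable sequence of rational numbers $T_e\in[1,2]$, with the following properties. For each horizon $T=T_e$, the zero arc is optimal in* (1.1), *and the following are equivalent:*

(a) *the zero arc is extremal;*

(b) *the infima are in duality;*

(c) *$\mathcal W_e$ is finite.*

*Proof.* Let $\omega^e$ be the input, ending in zeros, on which our machine enumerates $\mathcal W_e$ and prints the letter $1$ once for each new element. Put $T_e=1+\theta(\omega^e)$. The letter $3$ is never printed, so $(P,Q)$ has $T_e$-solutions by (6.1).

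Denote the state of $(P,Q)$ by $p$. Let $h(p)$ be the linear form obtained by applying $\chi_1$ to the $\xi$-coordinates of $X$. Adjoin three scalar states with the constraints

$$h_0=h(p),\qquad\dot h_0=h_1,\qquad\dot h_1=h_2. \tag{8.1}$$

No bounds and no endpoint conditions are placed on them. This defines rational polyhedra $P',Q'$. Let $L=L_{P'}$ and $l=l_{Q'}$, as in (2.4).

*The zero arc is optimal.* Write an arc of this problem as $(x,x_0,x_1,x_2)$, with $x_i$ paired to $h_i$. In the supremum defining $L$, the variables $\dot h_2$, $h_2$ and $h_1$ are free. Their coefficients are $x_2$, $x_1+\dot x_2$ and $x_0+\dot x_1$. If the cost is finite, these vanish almost everywhere, so that $x_0=x_1=x_2=0$. The cost is then $\Psi_T(x)$, which is nonnegative by Theorem 4. The zero arc has cost $0$.

*Reduction to the existence of a solution.* The dual functional is $0$ on the $T$-solutions of $(P',Q')$ and $+\infty$ elsewhere. Hence (b) holds exactly when such a solution exists. We also have

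$$\partial L(0,0)=\{(s,p)\mid(p,s)\in P'\},\qquad\partial l(0,0)=\{(d_0,-d_T)\mid(d_0,d_T)\in Q'\}.$$

By (2.3), the same condition is equivalent to (a). In view of (8.1), it asks for a $T$-solution $p$ of $(P,Q)$ along which $h(t)=h(p(t))$ has an absolutely continuous second derivative.

*The finite case.* If $\mathcal W_e$ is finite, then $\chi_1(\xi_k)=0$ for all large $k$. Along the solution constructed in the proof of Theorem 1, $h(t)$ is $C^\infty$ before $t_\infty$, and it vanishes from some earlier time on. So the required solution exists.

*The infinite case.* If $\mathcal W_e$ is infinite, then $\chi_1(\xi_k)=1$ for infinitely many $k$. By Lemma 1, each such $k$ is divisible by $4$ and has $\chi_1(\xi_{k+2})=0$. By Proposition 2 and (6.6), along *every* $T$-solution of $(P,Q)$,

$$h=9^{-k}\ \text{ on }I_{2k},\qquad h=0\ \text{ on }I_{2k+4}.$$

For $k\ge1$, both intervals lie in one of length $t_\infty-t_{2k}=\kappa\tau^{1-2k}\le2\cdot4^{-k}$. If $h$ were twice continuously differentiable, Taylor's formula at a point of $I_{2k+4}$ would give

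$$9^{-k}\le2\cdot16^{-k}\max|\ddot h|$$

for infinitely many $k$. This is impossible, so the required solution does not exist. ∎

**Corollary.** *Consider the problems* (1.1) *with rational polyhedral data and rational $T$ in which the zero arc is optimal. No algorithm, even one allowed to run forever on the other instances, accepts exactly those in which the zero arc is extremal. No such algorithm accepts exactly those in which it is not extremal. The same is true for duality of the infima.*

In particular, any constraint qualification whose validity can be confirmed by a finite computation must miss some polyhedral problems in which the infima are in duality.
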